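# CodeMesh: Training Neural Networks on a Faulty Planar Array with Vanishing Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a neural network can be trained on unreliable hardware at almost the cost of training it on reliable hardware, even when wires and storage are paid for. The machine is a planar array whose nodes exchange single numbers with their nearest neighbors. Each operation fails with probability $\varepsilon$, each node is permanently defective with probability $\varepsilon$, and failures silently produce arbitrary values. Our strategy, "CodeMesh," runs any array computation made of $N\times N$ matrix products and entrywise nonlinearities. It has three properties. (i) Its area, time and number of operations exceed those of the error-free computation by a factor $1+O(\varepsilon^c+N^{-c})$, for an absolute constant $c>0$. (ii) The result is exact except with probability $O(e^{-N^c})$ per matrix operation. (iii) It uses no reliable encoder, verification step, checkpoint or wire, and no knowledge of where the defects are. The result covers backpropagation with nonlinear optimizers such as Adam, as well as Hebbian learning. To our knowledge, even a bounded overhead in both area and time was not previously known for a geometrically local machine that trains a network or multiplies matrices under constant noise.

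## I. Introduction

Shannon showed that a slightly noisy channel is almost as good as a perfect one [1]. As the noise tends to zero, so does the necessary fraction of redundancy, however long the message. Von Neumann, with the nervous system in mind, sought a counterpart for computation [2]. His construction repeats each operation a number of times that grows logarithmically with the length of the computation, at every fixed noise level. Codes of higher rate might remove this factor, but their parity checks connect distant symbols, and distance costs area, time and energy. For communication, Grover proved that this cost per bit diverges as the error probability tends to zero [3].

Dutta, Bai, Low and Grover brought von Neumann's question to the training of Deep Neural Networks (DNNs) [4]. Their strategy, CodeNet, rests on the observation that one product code on a weight matrix serves the forward product, the backward product and the update. They proposed that coded training could make cheap, unreliable components more efficient than reliable ones. CodeNet leaves a gap to that goal. Its verification steps, checkpoints and initial encoding are error-free. Also, when nodes fail at a constant rate, nearly every row of a large grid contains an error, which is more than its code corrects.

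This paper closes the gap in a model that charges for geometry. Nodes lie in the plane, hold three numbers each, and talk only to their neighbors. Storing a number and moving it are operations like any other, and can fail.

**Summary of Results:** Theorem 1 shows that matrix computations on this array can be protected against soft-errors and permanent defects with relative overhead $O(\varepsilon^c+N^{-c})$. Theorem 2 applies this to training. Theorem 3 shows that the matrices must have at least logarithmic size for any bounded overhead to be possible, while Theorem 1 needs polylogarithmic size. The results are asymptotic, and our constants are far from practical.

### A. Related Works

The logarithmic overhead of [2] was made rigorous in later work; see [5]. Elias asked whether block codes can give computation a positive capacity [6]. Spielman obtained very small failure probability with polylogarithmic overhead [7], and recent work treats adversarial faults [8]. Constant overhead is known for storage [9]. The closest result for computation is that of Yang, Grover and Kar [10], who apply a linear map with a constant factor more gates, allowing either noisy or defective gates. Their matrix is fixed and is encoded without errors, and their wires are noiseless and have unrestricted length.

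Geometrically local constructions have paid an unbounded overhead. Gács and Reif use repetition in two extra dimensions [11]. The automata of Gács reach constant space redundancy, with a slowdown that grows with the computation [12]. For quantum circuits on a line, Gidney and Bergamaschi obtain constant space overhead with quasi-polylogarithmic slowdown [13]. These schemes handle arbitrary computations, whereas we exploit the matrix structure of training. Arrays with random defects can be reconfigured with constant slowdown if the defects are known and the other nodes are reliable [14].

Checksums for matrix products go back to Huang and Abraham [15]. CodeNet was extended in [16]. Zlokapa et al. prove a threshold theorem for neural computation [17]. McCourt, Fiete and Chuang give experimental evidence that models can learn to perform inference on faulty multipliers with bounded overhead, when the nonlinearities are reliable [18]. Their conjecture concerns learned codes, and we do not settle it.

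We borrow the hexagonal array of Kung and Leiserson [19], the product encoding of [4], [15], and the majority-decodable codes of [20]. Concatenating codes whose rates tend to one is due to Elias [21], and is used for fault tolerance in [12], [13], [22]. Our passage from one level of simulation to the next follows [12], [23].

### B. Key Novelties of CodeMesh

(i) **Error correction in thin slabs.** A matrix product fills a cube of space-time, while its operands cross only the faces. We perform all encoding, decoding and nonlinear operations in thin slabs next to the faces, on data packed at density close to one.

(ii) **A set of operations that simulates itself.** The slabs are built from the same kinds of matrix operations that they protect. The construction can therefore be applied to itself, and each application costs a factor close to one in space and in time.

(iii) **Defects removed in two steps.** One defective node can corrupt a constant fraction of a matrix product, by damaging operands that are used again later. We do not try to correct this directly. One level of coding ensures that a failure can damage only the accumulated sum. A second level corrects failures of that restricted kind.

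## II. Background and Problem Formulation

Numbers belong to a nonzero commutative ring $\mathcal R$ in which $2$ is invertible. Examples are $\mathbb R$, and $\mathbb Z_q$ for odd $q$. For large $q$ the latter gives fixed-point arithmetic with exact accumulation. No constant in this paper depends on $\mathcal R$.

### A. Background: Primary Operations of DNN Training

Suppose that all layer widths and the batch size are at most $N$, and pad all matrices with zeros to size $N\times N$. With one sample per column, layer $l$ computes three products:

**[Step O1]** $\mathbf S^l=\mathbf W^l\mathbf X^l$.

**[Step O2]** $\mathbf C^l=(\mathbf W^l)^\top\boldsymbol\Delta^l$.

**[Step O3]** $\mathbf G^l=\boldsymbol\Delta^l(\mathbf X^l)^\top$.

The other steps are entrywise. They are the activation $\mathbf X^{l+1}=f(\mathbf S^l)$, the comparison with the labels, the product $\boldsymbol\Delta^{l-1}=\mathbf C^l\circ f'(\mathbf S^{l-1})$, and the update of $\mathbf W^l$ and the optimizer's state from $\mathbf G^l$. We allow each of these to be any fixed composition of sums, products and functions of one variable. This includes momentum, Adam, clipping and rounding. Entrywise products need no separate operation, since

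$$\mathbf P\circ\mathbf Q=\tfrac12\big((\mathbf P+\mathbf Q)^{\circ2}-\mathbf P^{\circ2}-\mathbf Q^{\circ2}\big).\tag{1}$$

### B. The Planar Array

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$, with axes numbered modulo $3$, and let $\mathbf 1=(1,1,1)$. A *site* $v\in\mathbb Z^3$ stands for the *node* $[v]=v+\mathbb Z\mathbf 1$ at the *tick* $|v|=v_1+v_2+v_3$. Projection along $\mathbf 1$ places the nodes on the triangular lattice in the plane. A *link* from $v$ to $v+e_\mu$ is a message to an adjacent node that arrives one tick later. A node has no memory besides the messages passing through it.

**Definition 1 (Gates and Circuits).** A *gate of order $N$* receives a matrix $\mathbf X_\mu\in\mathcal R^{N\times N}$ along each axis $\mu$. It first performs one of two operations.

* A *mixing gate* on axes $\mu\ne\nu$, with coefficients $\alpha,\beta,\alpha',\beta'\in\mathcal R$, sets
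$$(\mathbf X_\mu,\mathbf X_\nu)\leftarrow(\alpha\mathbf X_\mu+\beta\mathbf X_\nu^\top,\ \alpha'\mathbf X_\nu+\beta'\mathbf X_\mu^\top).$$
* A *product gate* on axis $\mu$ sets $\mathbf X_\mu\leftarrow\mathbf X_\mu+(\mathbf X_{\mu+1}\mathbf X_{\mu+2})^\top$.

The gate then applies to each entry of each matrix its own *entry function* $\mathcal R\to\mathcal R$, which is the identity unless specified. It outputs $\mathbf X_\mu$ along axis $\mu$. A *circuit of order $N$* is a finite set of sites carrying such gates, with a set of links between them. An input without a link is zero.

Two mixing gates have names. A *pass* has $\alpha=\alpha'=1$ and $\beta=\beta'=0$. A *turn* has $\alpha=\alpha'=0$ and $\beta=\beta'=1$. The physical array runs circuits of order $1$.

**The Uncoded Strategy:** A gate of order $n\ell$ is realized by a cube $[0,n)^3$ of gates of order $\ell$. Cut the matrices into $\ell\times\ell$ blocks. Block $(v_{\mu+1},v_{\mu+2})$ of $\mathbf X_\mu$ travels along the line through $v$ parallel to axis $\mu$. For a product gate, put that product gate at every site. For a mixing gate, put that mixing gate on the plane $v_\mu=v_\nu$ and passes elsewhere. Apply the entry functions at the ends of the lines. With $\ell=1$ this is the standard systolic algorithm, and it is our error-free baseline.

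### C. Assumptions

*a) Data and Label Access:* Data, labels and initial weights enter unencoded, as constant entry functions. As in [4], several nodes may read the same entry from the source. A reading gate can fail like any other.

*b) Error Model:* An *error set* $\mathcal F$ is a set of sites (soft-errors) and nodes (permanent defects). It *hits* $v$ if $v\in\mathcal F$ or $[v]\in\mathcal F$. A random error set is *$\varepsilon$-bounded* if

$$\Pr(Z\subseteq\mathcal F)\le\varepsilon^{|Z|}$$

for every finite set $Z$ of sites and nodes. Independent errors and defects of probability $\varepsilon$ are an example.

An *execution* assigns three outputs to every gate. A gate *fails* if these are not the outputs prescribed for the inputs it actually receives. An execution is *under $\mathcal F$* if only gates hit by $\mathcal F$ fail. Wrong values may thus be chosen by an adversary. Errors on a link are charged to its sender.

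*c) Schedule:* As is usual for noisy circuits, the gate at each site is specified in advance. We do not charge for the clock or for storing this schedule.

### D. Goal

We want a reliable circuit that occupies almost the same region of space-time as the uncoded one.

**Definition 2 (Dilation).** For integers $\lambda\ge1$ and $\theta\ge0$, put

$$\Phi v=\lambda v+\theta|v|\mathbf 1,\qquad \tau=\lambda+3\theta.$$

A circuit is a *$(\lambda,\tau)$-dilation* of $\mathcal C$ if its sites are partitioned into *gadgets* $\Gamma_v\subseteq\Phi v+[0,\tau)^3$, one for each site $v$ of $\mathcal C$.

The map $\Phi$ stretches the plane by $\lambda$ and time by $\tau$. Its matrix is nonnegative with row sums $\tau$. Hence dilations compose, and their parameters multiply. The uncoded strategy turns a circuit of order $N$ into an $(N,N)$-dilation of order $1$. Our goal is reliability with $\lambda/N$ and $\tau/N$ close to one.

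## III. Main Results

### A. Error-Tolerance with Vanishing Overhead

**Theorem 1.** There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\mathcal C$ be any circuit of order $N$ with $V$ gates, and put

$$\eta=C(\varepsilon^c+N^{-c}),\qquad \delta=CVe^{-N^c}.$$

There are a circuit $\mathcal C^*$ of order $1$ and a decoder such that, for every $\varepsilon$-bounded $\mathcal F$:

(i) $\mathcal C^*$ is a $(\lambda,\tau)$-dilation of $\mathcal C$ with $N\le\lambda\le\tau\le(1+\eta)N$.

(ii) With probability at least $1-\delta$, every execution of $\mathcal C^*$ under $\mathcal F$ decodes to the error-free execution of $\mathcal C$.

(iii) Each entry of each matrix computed by $\mathcal C$ appears unencoded at a prescribed gate output of $\mathcal C^*$. It is correct there with probability at least $1-\eta-\delta$.

The entry functions of $\mathcal C^*$ are copies of those of $\mathcal C$, together with the identity, the constants $0$ and $1$, squaring, and the test for zero. Nothing else in $\mathcal C^*$ or in the decoder depends on the entry functions of $\mathcal C$.

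The proof is in Appendix B and gives $c=1/500$. By (i), the area, the running time and the number of operations each exceed those of the uncoded strategy by a factor $1+O(\eta)$. The decoder serves only to say what a coded state means, and is never needed to keep the computation going. By (iii), results can also be read without it.

### B. Cost of Reliable Training

**Theorem 2.** Fix the number of layers and the form of the entrywise steps in Section II-A, and let $\varepsilon\le\varepsilon_0$. Under $\varepsilon$-bounded errors, $T$ iterations of training can be run on $O(N^2)$ nodes in $O(N)$ ticks per iteration. With probability at least $1-O(Te^{-N^c})$, the decoded weights equal those of error-free training after every iteration.

The proof is in Appendix C. It applies equally to any fixed sequence of matrix products and entrywise steps, such as a clipped Hebbian update. When the widths and batch size are $\Theta(N)$, the cost is $O(1)$ unreliable nearest-neighbor operations per multiplication in steps O1–O3. Moreover, Theorem 1 preserves the cost of any chosen order-$N$ circuit for training up to the factor $1+O(\eta)$.

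**Comparison with Replication:** If each of $U$ operations is repeated $k$ times, all copies of a given operation are hit with probability $\varepsilon^k$ under independent errors. Exactness therefore needs $k=\Omega(\log U/\log(1/\varepsilon))$. The overhead of CodeMesh does not grow with $U$ in the range of Theorem 1.

### C. Logarithmic Width Is Necessary

Theorem 1 is useful once $N$ exceeds a fixed power of $\log V$. Some condition of this kind is unavoidable.

**Theorem 3.** Let $\mathcal C$ consist of $V$ gates of order $N$, each of which outputs its own data matrix. Suppose that a circuit of order $1$ with at most $\Lambda N^3V$ gates, where $\Lambda\ge1$, and a decoder reproduce these matrices for all data when no gate fails. Suppose that each gate reads at most three data entries. Under independent soft-errors of probability $\varepsilon$, some execution decodes wrongly with probability at least

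$$1-\exp\!\big(-NV\varepsilon^{6\Lambda N}/(26\Lambda)\big).$$

For fixed $\varepsilon$, bounded overhead thus requires $N=\Omega(\log V)$. The proof, in Appendix C, is a simple form of the classical sensitivity argument [24].

## IV. The Proposed CodeMesh Strategy

We first describe one level of the strategy. It has an integer parameter $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant. With $m=s^{24}$, it turns a circuit $\mathcal C$ of order $m\ell$ into a circuit $\mathcal C'$ of order $\ell$. None of its dimensions depends on $\ell$.

### A. Some Notations

A *symbol* is an $\ell\times\ell$ matrix. Put $a=108s$ and $r=2a$, choose a prime $u\in[sr,2sr]$, and let

$$g=u^2,\qquad h=u^2+ru\le(1+1/s)g.$$

Thus $h=\Theta(s^4)$.

**The code [20].** Index $g$ information symbols by the affine plane $\mathbb F_u^2$, and fix $r$ slopes. For each line with one of these slopes, append the sum of its symbols. The codeword has $h$ symbols.

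An information symbol has $2a+1$ estimates. One is the symbol itself. Each of the $r$ lines through it gives another, namely the line's parity minus its other symbols. These estimates use disjoint positions. In each entry, the decoder returns the value taken by more than half of the estimates, or $0$ if there is none. It corrects any $a$ wrong symbols.

**Faces.** Put $H=(s+1)h$ and $M=\lceil m/(sg)\rceil H$. Cut the indices $0,\dots,M-1$ into intervals of length $H$. Each interval holds $s$ codewords followed by $h$ *spare* indices. Call the first $m$ information indices *active*. The other information indices are padding and hold zero.

Let $\mathbf E$ be the $M\times m$ zero-one matrix that encodes $m$ symbols in this way, with zero rows at the spare indices. View a matrix $\mathbf X$ of order $m\ell$ as an $m\times m$ array of symbols, and define

$$\operatorname{Enc}(\mathbf X)=\mathbf E\mathbf X\mathbf E^\top.$$

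An $M\times M$ array of symbols is a *face*. It divides into $H\times H$ *panels*. A panel contains $s^2$ *tiles* of size $h\times h$, which hold product codewords. Its other $2s+1$ squares of that size are *workspace*.

A face $\mathbf Y$ is *$t$-close* to $\mathbf X$ if it differs from $\operatorname{Enc}(\mathbf X)$ in at most $t$ positions in each row and each column of each tile. The workspace is ignored. The map $\operatorname{Dec}$ decodes the information rows of every tile and discards the padding. If $\mathbf Y$ is $a$-close to $\mathbf X$, then $\operatorname{Dec}(\mathbf Y)=\mathbf X$.

### B. Layout of Nodes

An integer $\theta=O(s^{23})$ is fixed below. Put $\lambda=M+3\theta$, and take $\Phi$ and $\tau$ as in Definition 2. We describe $\Gamma_v$ in coordinates $p$ relative to $\Phi v$.

The gadget has a *core* $[0,M)^3$ and three *arms*. Arm $\mu$ carries the face that leaves the core along axis $\mu$. It has three parts:

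1. For $M\le p_\mu<M+\theta$, the face goes straight through pass gates.
2. For $M+\theta\le p_\mu<\lambda$, it goes through a *sweeper*. The sweeper corrects the face and shifts it by $\theta$ along each of the other two axes.
3. For $\lambda\le p_\mu<\lambda+\theta$, it goes straight through pass gates again. We call this part the *exit*.

Since $\Phi e_\mu=\lambda e_\mu+\theta\mathbf 1$, the exit ends exactly in front of the core of $\Gamma_{v+e_\mu}$. We link the two when $\mathcal C$ has the link from $v$ to $v+e_\mu$.

**Claim 1.** The arms of a gadget are disjoint, and distinct gadgets are disjoint.

This is checked in Appendix A.

### C. Strategy Description

*1) The core.* The core is the uncoded cube of Section II-B acting on faces, with two changes. It applies no entry functions. Also, for a product gate on axis $\mu$, it multiplies only at sites where $p_\mu$ is active, and has passes elsewhere.

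The active rows of $\mathbf E$ form an identity matrix. So, on encoded inputs, a product core adds

$$\big(\mathbf E\mathbf X_{\mu+1}\mathbf X_{\mu+2}\mathbf E^\top\big)^\top=\operatorname{Enc}\big((\mathbf X_{\mu+1}\mathbf X_{\mu+2})^\top\big)$$

to face $\mu$. A mixing core also acts correctly, because $\operatorname{Enc}$ is linear and commutes with transposition. In both cases, workspace inputs affect only workspace outputs.

*2) The sweeper as a register machine.* The sweeper of arm $\mu$ has layers $z=0,\dots,2\theta-1$, at $p_\mu=M+\theta+z$. Regard the positions $(x,y)$ of the face as *registers*. Register $(x,y)$ enters layer $z$ at

$$(p_{\mu+1},p_{\mu+2})=\big(x+\lceil z/2\rceil,\ y+\lfloor z/2\rfloor\big).\tag{2}$$

For each $y$, an even layer has a chain of $M+1$ turn gates on axes $\mu$ and $\mu+1$. A symbol turns onto axis $\mu+1$, moves one site, and turns back. The two transpositions cancel. Odd layers do the same along axis $\mu+2$.

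Each gate in a chain *handles* at most two adjacent registers, one turning off axis $\mu$ and one turning back. By changing this gate, we can apply any $2\times2$ linear map over $\mathcal R$ to the two registers, followed by entry functions. Exchanging their contents is a special case. Call two consecutive layers a *beat*. In one beat, every panel can perform one such operation on a pair of its adjacent registers.

An *instruction* performs such an operation on any two registers of a panel, its *operands*. It moves one operand by exchanges along a shortest path until it is next to the other. It then operates, and undoes the exchanges. This takes at most $4H$ beats, and we pad every instruction to exactly $4H$ beats. Every symbol other than the operands stays within distance one of its home register.

*3) The sweeper's program.* All panels work in parallel. Each uses one square of its workspace as a *buffer* and another as *scratch*. Let $\phi$ be a choice of entry functions, extended to act as zero on the padding. A *sweep with $\phi$* treats the tiles of the panel in turn, as follows.

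**[Step 1]** For each of the $h^2$ positions of the tile, run a separate *task*. The task clears the scratch. Reading the tile without changing it, the task computes the symbol that this position would hold if the tile were decoded, mapped by $\phi$ and encoded again. It writes that symbol to the same position of the buffer.

**[Step 2]** Copy the buffer to the tile, one symbol at a time.

The sweeper of arm $\mu$ makes one sweep with the entry functions that gate $v$ applies on axis $\mu$. It then makes $2s+1$ sweeps with the identity.

*4) The sweeper's thickness.* A task sums at most $u^2$ terms, each a decoded symbol mapped by $\phi$. Forming the estimates of one symbol takes $O(ru)$ instructions.

Their entrywise majority takes $O(r^3)$ instructions. Indeed, testing differences for zero gives zero-one matrices that mark equal entries. By (1), Boolean operations on such matrices take $O(1)$ instructions. For each estimate $\mathbf P$, a Boolean circuit of size $O(r^2)$ gives the matrix $\mathbf F$ marking the entries where $\mathbf P$ is in the majority. Starting from $\mathbf Q=0$, we set $\mathbf Q\leftarrow\mathbf Q+\mathbf F\circ(\mathbf P-\mathbf Q)$ for each estimate in turn.

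A task therefore uses $O(s^7)$ instructions and $O(r^3)\le h^2$ scratch registers. Pad all programs to a common length depending only on $s$. The number of beats is

$$\theta=4H\cdot(2s+2)\cdot s^2h^2\cdot O(s^7)=O(s^{23}).$$

Since $m\le M\le(1+1/s)^2(m+sg)$ and $\tau=M+6\theta$, we obtain

$$m\le\lambda\le\tau\le\big(1+O(1/s)\big)m.\tag{3}$$

### D. Removing All Failures by Recursion

Applying $\operatorname{Dec}$ to the faces that leave the arms turns any execution of $\mathcal C'$ into a *decoded execution* of $\mathcal C$. Let $\Gamma_v^+$ be the union of $\Gamma_v$ and those of the gadgets $\Gamma_{v-e_\mu}$ that exist. Call a failure *mild* if the gate is a product gate on some axis $\mu$ and only its output on axis $\mu$ is wrong.

**Lemma 1 (One Level).** Consider an execution of $\mathcal C'$ in which the failing gates of $\Gamma_v^+$ belong to at most $s$ nodes.

(a) In the decoded execution, gate $v$ either does not fail or fails mildly.

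(b) If every failure in $\Gamma_v^+$ is mild, gate $v$ does not fail.

(c) If no gate of $\Gamma_v$ fails, its output faces are $0$-close to their decoded values.

The proof is in Appendix A. The conclusion of (a) supplies the hypothesis of (b), so we use levels in pairs. Put $K=4000$ and $j=\lfloor s/(2K^2)\rfloor$.

**Lemma 2 (Two Levels).** Apply the construction twice with the same $s$, turning a circuit $\mathcal C$ of order $m^2\ell$ into a circuit $\mathcal C''$ of order $\ell$. There is a map $\mathcal F\mapsto\mathcal F^\uparrow$ on error sets such that every execution of $\mathcal C''$ under $\mathcal F$ decodes to an execution of $\mathcal C$ under $\mathcal F^\uparrow$. If $\mathcal F$ is $s^{-300}$-bounded, then $\mathcal F^\uparrow$ is $s^{-150j}$-bounded.

The proof is in Appendix B. CodeMesh stacks these pairs, squaring $s$ from each pair to the one above. The errors become rarer at each stage, and the overheads in (3) form a rapidly convergent series.

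## V. Discussion and Conclusions

For the matrix computations used in training, a slightly noisy planar array is almost as good as a perfect one. This supports the efficiency proposal of [4] in a model that counts wires. Suppose an operation of energy $E$ fails with probability $e^{-\Theta(E)}$. An exact uncoded run of $U$ operations then needs energy $\Omega(\log U)$ per operation. Within the range of Theorem 1, constant energy per operation suffices.

The result has three main limitations. First, the threshold $\varepsilon_0$ and the exponent $c$ are very small, and we do not know the best dependence on $\varepsilon$. Second, errors are counted per ring operation, and sums inside a matrix product must be exact. Rounding after a product is allowed, but rounding after each addition is not. Third, the schedule is given. The automata of [12] maintain their own schedule in the presence of noise, and it would be valuable to achieve that while keeping the overhead close to one.

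## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

[3] P. Grover, "Information friction and its implications on minimum energy required for communication," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] S. Dutta, Z. Bai, T. M. Low, and P. Grover, "CodeNet: Training large scale neural networks in presence of soft-errors," arXiv:1903.01042, 2019.

[5] N. Pippenger, "On networks of noisy gates," in *Proc. FOCS*, 1985.

[6] P. Elias, "Computation in the presence of noise," *IBM J. Res. Dev.*, vol. 2, 1958.

[7] D. A. Spielman, "Highly fault-tolerant parallel computation," in *Proc. FOCS*, 1996.

[8] A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen, and U. Vazirani, "Classical adversarial fault-tolerance and PCPs," arXiv:2608.16860, 2026.

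[9] M. G. Taylor, "Reliable information storage in memories designed from unreliable components," *Bell Syst. Tech. J.*, vol. 47, 1968.

[10] Y. Yang, P. Grover, and S. Kar, "Computing linear transformations with unreliable components," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.*, vol. 36, 1988.

[12] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

[13] C. Gidney and T. Bergamaschi, "A constant rate quantum computer on a line," arXiv:2502.16132, 2025.

[14] R. Cole, B. Maggs, and R. Sitaraman, "Multi-scale self-simulation: A technique for reconfiguring arrays with faults," in *Proc. STOC*, 1993.

[15] K.-H. Huang and J. A. Abraham, "Algorithm-based fault tolerance for matrix operations," *IEEE Trans. Comput.*, vol. C-33, 1984.

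[16] S. Dutta, Z. Bai, H. Jeong, T. M. Low, and P. Grover, "A unified coded deep neural network training strategy based on generalized PolyDot codes for matrix multiplication," arXiv:1811.10751, 2018.

[17] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang, "Fault-tolerant neural networks from biological error correction codes," arXiv:2202.12887, 2022.

[18] T. McCourt, I. R. Fiete, and I. L. Chuang, "Fault-tolerant foundation models," arXiv:2610.10311, 2026.

[19] H. T. Kung and C. E. Leiserson, "Systolic arrays (for VLSI)," in *Sparse Matrix Proceedings*, 1978.

[20] M. Y. Hsiao, D. C. Bossen, and R. T. Chien, "Orthogonal Latin square codes," *IBM J. Res. Dev.*, vol. 14, 1970.

[21] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[22] H. Yamasaki and M. Koashi, "Time-efficient constant-space-overhead fault-tolerant quantum computation," *Nature Physics*, vol. 20, 2024.

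[23] P. Aliferis, D. Gottesman, and J. Preskill, "Quantum accuracy threshold for concatenated distance-3 codes," *Quantum Inf. Comput.*, vol. 6, 2006.

[24] P. Gács and A. Gál, "Lower bounds for the complexity of reliable Boolean circuits with noisy gates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

## Appendix A: Error Correction Mechanism of CodeMesh

*Proof of Claim 1.* At every site of arm $\mu$, the coordinate $p_\mu$ is at least $M$ and is strictly larger than the other two. So the arms are disjoint from each other and from the core.

All relative coordinates lie in $[0,\lambda+\theta)$. If one of them is at least $\lambda$, the site is in an exit, and the other two are at least $\theta$.

Suppose two gadgets meet. Then $p=p'+\Phi d$ for relative positions $p,p'$ and some $d\ne0$, and by symmetry we may assume $d_1+d_2+d_3\ge0$. Some $d_\mu$ is at least $1$. If $d_1+d_2+d_3\ge1$, then $p_\mu\ge\lambda+\theta$, which is impossible. Otherwise $\Phi d=\lambda d$, and some $d_\nu$ is at most $-1$. Now $p_\mu\ge\lambda$, so $p_\nu\ge\theta$. Hence $p'_\nu\ge\lambda+\theta$, which is again impossible. ∎

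We will use the following observation. When a face travels straight, the sites of one node lie on the lines at positions $(x_0+k,y_0+k)$, $k\in\mathbb Z$. Therefore:

> (∗) The lines of a straight run that meet any of $s$ given nodes occupy at most $s$ positions in each row and each column.

**Lemma 3.** Suppose the failing gates of an arm belong to at most $s$ nodes. Let $\phi$ be the entry functions of its first sweep.

(a) Whatever enters the sweeper, the face leaving the arm is $43s$-close to some matrix. It is $0$-close to some matrix if no gate of the arm fails.

(b) If the face entering the sweeper is $88s$-close to $\mathbf X$, the face leaving the arm is $43s$-close to $\phi(\mathbf X)$.

We first deduce Lemma 1, and then prove Lemma 3.

*Proof of Lemma 1.* Apply Lemma 3(a) to the preceding gadgets. Each input face of $\Gamma_v$ is then $43s$-close to its decoded value $\mathbf X_\mu$. This also holds for an unlinked input, which is zero. Let $\mathbf X'_\mu$ be the correct results of the mixing or product operation on these matrices, before the entry functions.

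(a) In a mixing core, the symbol entering a sweeper at $(x,y)$ depends on at most two straight lines and their inputs. One is at $(x,y)$ in the same face, and the other is at $(y,x)$ in another face. By (∗), each face entering a sweeper is $(2\cdot43s+2s)$-close, that is, $88s$-close, to the corresponding $\mathbf X'_\mu$.

In a product core, the two operand faces travel straight. They are $44s$-close to their correct values on entering their sweepers.

Lemma 3(b) now shows that all these faces decode correctly at the ends of their arms. Only the accumulated face of a product gate can decode wrongly.

(b) Arms contain no product gates, so no gate fails in any arm of $\Gamma_v^+$. By Lemma 3(a), the input faces of $\Gamma_v$ are $0$-close to the $\mathbf X_\mu$. By part (a), it suffices to consider the accumulated face of a product gate.

A mild failure leaves both operands intact. An accumulated symbol in a tile is therefore correct unless a gate on its own line fails. By (∗), this face is $s$-close to its correct value on entering the sweeper. Lemma 3(b) applies.

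(c) This is part of Lemma 3(a). ∎

*Proof of Lemma 3.* Fix a panel. Call an instruction *disturbed* if a failing gate handles a register of the panel while the instruction runs. Call a task or a sweep disturbed if it contains such an instruction. Call a register *damaged* if, after some instruction, its content differs from what that instruction should have produced from the contents at its start.

*The effect of one node.* In layer $z$, a node occupies the site with $(p_{\mu+1},p_{\mu+2})=(x_0+z,y_0+z)$, for some fixed $x_0,y_0$. By (2), this is the entry point of register

$$(x_z,y_z)=\big(x_0+\lfloor z/2\rfloor,\ y_0+\lceil z/2\rceil\big).$$

The gate there, if any, handles at most that register and one of $(x_z-1,y_z)$ and $(x_z,y_z-1)$. Both $x_z$ and $y_z$ increase by one every two layers. The node therefore handles registers of the panel only within $2H+2$ consecutive layers. An instruction lasts $8H$ layers, so the node disturbs at most two instructions.

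These instructions have at most four operands. Any other symbol is only moved and brought back, so it is damaged only if a failing gate handles it. If its home has first coordinate $x$, its current first coordinate lies in $[x-1,x+1]$. The node can handle it only when $x-1\le x_z\le x+2$. This holds in at most eight layers, and the node handles at most two symbols in each.

One node thus accounts for at most $16+4=20$ damaged registers in any row. The same argument applies to columns. Over the entire sweeper, the panel has **at most $2s$ disturbed instructions, and at most $20s$ damaged registers in each row and column**.

*The effect of one sweep.* Suppose that a tile is $88s$-close to a codeword when a sweep begins. Until Step 2 starts for this tile, its registers change only by damage. It therefore stays $108s$-close, and $108s=a$. Every undisturbed task clears its scratch and decodes correctly, so it writes the right symbol to the buffer.

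After the sweep, a position of the tile can be wrong for only three reasons: its task was disturbed, its buffer register was damaged, or its tile register was damaged. These account for at most

$$2s+20s+20s=42s$$

positions in each row and column. Since $42s\le88s$, the argument can be repeated for all later sweeps. By (∗), the exit adds at most $s$ wrong positions per row and column. This proves (b).

*Arbitrary inputs.* At least one of the last $2s+1$ sweeps of the panel is undisturbed. During that sweep, all tasks for a given tile read the same contents. The tile therefore becomes an exact codeword with zero padding, whatever it held before. The preceding argument then keeps it $42s$-close to that codeword through the remaining sweeps, and $43s$-close through the exit.

Different tiles encode disjoint blocks of the matrix, so their codewords together form $\operatorname{Enc}(\mathbf X)$ for some $\mathbf X$. If no gate fails, the last sweep and the exit leave exact codewords. This proves (a). ∎

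## Appendix B: Analysis of the Recursion

*Proof of Lemma 2.* Let $\Phi,\lambda,\tau$ be those of one level. By (3) and the choice of $s_0$, we may assume $\tau^2\le2\lambda^2$ and $j\ge4$. For all $v,w\in\mathbb Z^3$, define the boxes

$$A_w=\Phi w+[-2\tau,2\tau]^3,\qquad B_v=\Phi^2v+[-2\tau^2,2\tau^2]^3.$$

At either level, $\Gamma_w^+\subseteq\Phi w+[-\tau,\tau]^3\subseteq A_w$. It follows that $\Gamma_w^+\subseteq B_v$ whenever $w\in\Gamma_v^+$. Here $v$ is a site of $\mathcal C$ and $w$ is a site of the intermediate circuit $\mathcal C'$.

*Overlaps.* The coordinates $(v_1-v_3,\ v_2-v_3,\ |v|)$ determine a site, and the first two determine its node. The map $\Phi$ multiplies them by $\lambda,\lambda,\tau$ respectively.

If a given node meets $B_v$, each of the first two coordinates of $v$ lies in an interval of length $8\tau^2/\lambda^2\le16$. If a given site lies in $B_v$, the third coordinate also lies in an interval of length $12$. Since $17^2\cdot13\le K$, we conclude:

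* a site lies in $B_v$ for at most $K$ sites $v$;
* a node meets $B_v$ only for sites $v$ belonging to at most $K$ nodes.

The same two statements hold for the boxes $A_w$.

*The upper error set.* Put the site $v$ in $\mathcal F^\uparrow$ if $B_v$ contains at least $Kj$ sites that are members of $\mathcal F$. Put the node $[v]$ in $\mathcal F^\uparrow$ if at least $Kj$ nodes that are members of $\mathcal F$ meet $B_v$. The latter condition depends only on $[v]$, because $B_{v+\mathbf 1}=B_v+\tau^2\mathbf 1$.

*Correctness.* Take an execution of $\mathcal C''$ under $\mathcal F$, and a site $v$ not hit by $\mathcal F^\uparrow$. The failing gates in $B_v$ belong to at most $2Kj\le s$ nodes. Decode one level. By Lemma 1(a), every failure of a gate $w\in\Gamma_v^+$ is mild. By Lemma 1(b), such a gate can fail only if $\Gamma_w^+$ contains a failing gate.

By the overlap bound for the boxes $A_w$, the failing gates of $\Gamma_v^+$ therefore belong to at most $2K^2j\le s$ nodes. Decode the second level. By Lemma 1(b), gate $v$ does not fail.

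*Probability.* Let $D=(4\tau^2+1)^3=O(s^{144})$, so that $eD\le s^{150}$ for $s\ge s_0$. For an upper site or node $z$, let $U_z$ be the set of lower sites or nodes counted in deciding whether $z\in\mathcal F^\uparrow$. Then $|U_z|\le D$, and each lower site or node belongs to at most $K$ of these sets.

Let $Z$ be finite. If $Z\subseteq\mathcal F^\uparrow$, then $\bigcup_{z\in Z}U_z$ contains at least $j|Z|$ members of $\mathcal F$. Hence

$$\Pr(Z\subseteq\mathcal F^\uparrow)\le\binom{D|Z|}{j|Z|}s^{-300j|Z|}\le\big(eDs^{-300}\big)^{j|Z|}\le s^{-150j|Z|}.\qquad∎$$

*Proof of Theorem 1.* Take $\varepsilon_0=s_0^{-300}$ and $c=1/500$. If $N<s_0^{200}$, use the uncoded strategy; for large $C$ the probability bounds are then vacuous. Otherwise put

$$s_1=\big\lfloor\min\{\varepsilon^{-1/300},N^{1/200}\}\big\rfloor\ge s_0,\qquad s_{k+1}=s_k^2.$$

Let $\kappa$ be the last index with $s_\kappa\le N^{1/200}$. Then $s_\kappa>N^{1/400}$, and

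$$\ell:=\prod_{k=1}^{\kappa}s_k^{48}\le s_\kappa^{96}\le\sqrt N.$$

Let $n=\lceil N/\ell\rceil$. Pad the matrices of $\mathcal C$ with zeros to order $n\ell$. The uncoded strategy turns $\mathcal C$ into a circuit $\mathcal C_{\kappa+1}$ of order $\ell$ with $n^3V$ gates. For $k=\kappa,\dots,1$, obtain $\mathcal C_k$ from $\mathcal C_{k+1}$ by two levels with parameter $s_k$. The circuit $\mathcal C^*=\mathcal C_1$ has order $1$. Its decoder is the composition of the maps $\operatorname{Dec}$. Entry functions are only copied from one level to the next, and the sweepers add only those listed in the theorem.

(i) Dilations compose. By (3), both parameters of $\mathcal C^*$ are at least $n\ell\ge N$ and at most

$$n\ell\prod_{k=1}^{\kappa}\big(1+O(1/s_k)\big)^2\le\big(1+O(1/s_1)\big)N\le(1+\eta)N.$$

(ii) Put $\mathcal F_1=\mathcal F$ and $\mathcal F_{k+1}=\mathcal F_k^\uparrow$, using parameter $s_k$. Write $j_k=\lfloor s_k/(2K^2)\rfloor\ge4$. The set $\mathcal F_1$ is $s_1^{-300}$-bounded. By Lemma 2 and induction, $\mathcal F_{k+1}$ is bounded with parameter

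$$s_k^{-150j_k}\le\min\{s_{k+1}^{-300},\,e^{-j_k}\}.$$

Every execution of $\mathcal C^*$ under $\mathcal F$ decodes to an execution of $\mathcal C_{\kappa+1}$ under $\mathcal F_{\kappa+1}$. The probability that $\mathcal F_{\kappa+1}$ hits any gate of $\mathcal C_{\kappa+1}$ is at most

$$2n^3Ve^{-j_\kappa}\le2N^3V\exp\!\big(-N^{1/400}/(4K^2)\big)\le\delta.$$

When no gate is hit, the decoded execution is error-free.

(iii) In a $0$-close face, the positions with two active indices hold the blocks of the matrix itself. Follow the given entry down through these positions, at the ends of the exits. This selects one gate $v_k$ of each $\mathcal C_k$.

Suppose that $\mathcal F_k$ hits no site of the box $B_{v_{k+1}}$. By Lemma 1(b), no gate of the intermediate gadget $\Gamma_{v_{k+1}}$ fails. By Lemma 1(c), applied at both levels, the selected entries at $v_k$ and $v_{k+1}$ are equal.

The box has at most $s_k^{150}/e$ sites, so it is hit with probability at most $s_k^{-150}$. These probabilities sum to at most $\eta$. Together with (ii), this proves (iii). ∎

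## Appendix C: Cost of Training and the Lower Bound

*Proof of Theorem 2.* By (1), one iteration is a program of bounded length on a bounded number of matrix variables. Each step is a transposition or the operation of one gate. We realize each step with $O(1)$ gates of order $N$, in $O(1)$ ticks, within a fixed bounded region of the plane.

A matrix can follow any directed walk using passes and turns, and each turn transposes it. Since $-e_\mu$ and $e_{\mu+1}+e_{\mu+2}$ lead to the same node, it can follow any lattice route in the plane to within distance one.

A matrix arriving along axis $\mu$ can wait by following the closed walk $e_{\mu+1},e_{\mu+2},e_\mu$. This takes three ticks and three turns. The same walk with doubled sides takes six ticks and three turns. A wait of six ticks can therefore be made with or without a transposition, so we control the orientation of every matrix.

Give each variable a home node near which it waits. Fix one more node for the operations, and place all these nodes far apart. To perform an operation at a site $x$ of that node, move its operands one at a time to the nodes $[x-10e_\mu]$, keeping clear of the waiting matrices. Choose $x$ late enough for all operands to wait there until tick $|x|-10$ with the required orientations. This is possible because the ticks of a node form one residue class modulo $3$. Send the operands straight through $x$ to the sites $x+10e_\mu$, and return them home one at a time.

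Thus $T$ iterations form a circuit of order $N$ with $O(T)$ gates, on $O(1)$ nodes and in $O(T)$ ticks. Theorem 1 gives the result. ∎

*Proof of Theorem 3.* There are $N^2V$ data entries and at most $3\Lambda N^3V$ readings. At least half of the entries therefore have at most $6\Lambda N$ reading gates. Each such entry shares a reading gate with at most $12\Lambda N$ other entries. We can greedily choose at least

$$\frac{N^2V}{2(12\Lambda N+1)}\ge\frac{NV}{26\Lambda}$$

of them with disjoint sets of reading gates.

For each chosen entry, all its reading gates are hit with probability at least $\varepsilon^{6\Lambda N}$, and these events are independent. Suppose one of them occurs, and change that entry to another value. The error-free execution for the changed data is then also an execution under $\mathcal F$ for the true data. It decodes to the changed data, which is wrong. The probability that none of the events occurs is at most $\exp\!\big(-NV\varepsilon^{6\Lambda N}/(26\Lambda)\big)$. ∎
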